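\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\Bc{{\bf c}}
\def\Br{{\bf r}}
\def\Bu{{\bf u}}
\def\Bw{{\bf w}}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{Degree of minimal Markov bases for tests of main effect models
for permutation-invariant two-level designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov bases for conditional tests of the main effect model
on two-level designs that are invariant under all permutations of the
$p$ factors. Such a design consists of the runs whose number of high
levels belongs to a prescribed set $S$. The $2^{p-1}$ design of
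resolution $p$ is the case in which $S$ is the set of even numbers, and
it is known to have a Markov basis of degree $2$. We prove that moves of
degree at most $3h/2+2$ suffice for every $S$, where $h$ is the number of
terms that must be added to $S$ to make it an arithmetic progression.
This bound is attained up to an additive constant for infinitely many
$h$, and degree $2$ suffices exactly when $h=0$. We also show that the
largest degree required by a permutation-invariant design with $p$
factors is $3p/2-O(\sqrt{p})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Markov bases were introduced by Diaconis and Sturmfels (\cite{DS}) as a
way of sampling from the conditional distributions that arise in exact
tests. They correspond to generating sets of toric ideals, and their
structure is now known for a number of statistical models; see
\cite{AHT}. Their use for count data from fractional factorial designs
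goes back to \cite{AT}.

Our starting point is the result of Aoki (\cite{Aoki}) that square-free
moves of degree $2$ form a Markov basis for the main effect model of the
$2^{p-1}$ design of resolution $p$. The same toric ideal occurs in
phylogenetics, where it was shown to be generated by quadrics in
\cite{SS} and to have a quadratic Gr\"obner basis in \cite{CP}. One way to
go further is to keep the regularity of the design and add defining
relations. This is done in \cite{AHO} by means of cut ideals.

The $2^{p-1}$ design of resolution $p$ has a second feature, which most
regular designs lack: it treats all the factors alike. Write the two
levels as $0$ and $1$, and call the number of ones in a run its
{\it weight}. The sets of runs that are invariant under all permutations
of the factors are
\[
D_S=\{\Bx\in\{0,1\}^p\ |\ x_1+\cdots+x_p\in S\},\qquad
\emptyset\neq S\subset\{0,1,\ldots,p\}.
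\]
These are the unreplicated simple arrays of the theory of balanced
designs (\cite{Shirakura}). They include the saturated designs of
Rechtschaffner (\cite{Rech}), with $S=\{0,2,p-1\}$, the screening designs
of Cotter (\cite{Cotter}), with $S=\{0,1,p-1,p\}$, and the restricted
design regions of \cite{FHS}, where $S$ is an interval. Their convex
hulls are studied in \cite{Grotschel}. We ask how much of the simplicity
of the half fraction is due to this symmetry. Which designs $D_S$ have a
Markov basis of degree $2$, and how large can the degree be for the
others?

Apart from the half fraction, degree $2$ is known to suffice when $S$ is
a point or an interval, since the toric ring is then of Veronese type
(Chapter 14 of \cite{Sturmfels}). We know of no earlier study of general
$S$, and of no earlier bound that is polynomial in $p$. The closest
results concern the simpler model that records only the weight of each
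run. Its toric ideal defines the projective monomial curve with exponent
set $S$. If $h$ terms are missing from $S$ as an arithmetic progression,
that ideal is generated in degree at most $h+2$, by the theorem of Gruson,
Lazarsfeld and Peskine (\cite{GLP}). It is also generated in degree at
most the sum of the two largest differences of consecutive elements of
$S$, by the theorem of L'vovsky (\cite{Lvovsky}).

In the present paper, we show that both of these bounds fail for $D_S$,
and that the first becomes true when $h$ is replaced by $3h/2$. The factor
$3/2$ cannot be lowered, whether the degree is measured against $h$ or
against $p$. The case $h=0$ contains the theorem of \cite{Aoki}.

The paper is arranged as follows. Section \ref{sec:mcmc} describes the
model and the test. In Section \ref{sec:main}, we prove the bound, show
its sharpness, and describe the minimal Markov bases.
Section \ref{sec:discussion} contains some further remarks.

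\section{Markov chain Monte Carlo method for permutation-invariant
two-level designs}
\label{sec:mcmc}
Suppose that a count $y(\Bx)$ is observed at each run $\Bx\in D_S$, and
that the counts are independent Poisson variables. The {\it main effect
model} for their means is
\[
\log E(y(\Bx))=\theta_0+\theta_1x_1+\cdots+\theta_px_p .
\]
Its sufficient statistic consists of the total and the margins,
\[
n=\sum_{\Bx\in D_S}y(\Bx),\qquad \Bc=\sum_{\Bx\in D_S}y(\Bx)\,\Bx .
\]
The {\it fiber} ${\cal F}(n,\Bc)$ is the set of nonnegative integer vectors
$\By=\{y(\Bx)\}$ with this statistic. Under the model, the conditional
probability of $\By$ in its fiber is proportional to
$\prod_{\Bx}1/y(\Bx)!$, whatever the parameters are.

A conditional goodness-of-fit test compares the observed value of a test
statistic with its distribution on the fiber. When the fiber is too large
to list, this distribution can be estimated by the Metropolis-Hastings
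algorithm. For the algorithm to be valid, the proposed changes of $\By$
must connect the fiber. A Markov basis is a set of changes that does so
for all possible data.

It will be convenient to display an element of ${\cal F}(n,\Bc)$ as an
$n\times p$ zero-one matrix in which the run $\Bx$ occurs as a row
$y(\Bx)$ times. The fiber is then the set of zero-one matrices with column
sums $\Bc$ and all row sums in $S$, taken up to the order of the rows.

\section{Minimal Markov bases for the main effect models of
permutation-invariant designs}
\label{sec:main}

\subsection{Markov basis}
A {\it move} is a difference of two elements of one fiber, and its
{\it degree} is the sum of its positive entries. In terms of matrices, a
move of degree at most $d$ replaces at most $d$ rows and preserves the
column sums.

\begin{definition}
A finite set ${\cal B}$ of moves is a {\it Markov basis} if any two
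elements of any fiber are joined by a path in that fiber whose steps
belong to $\pm{\cal B}$. The {\it Markov degree} $\mu(S)$ is the least
$d\geq2$ for which the moves of degree at most $d$ form a Markov basis for
the main effect model of $D_S$.
\end{definition}

We call a finite multiset of integers a {\it list}, and an {\it $S$-list}
if its entries lie in $S$. We write $s^{[m]}$ for $m$ copies of $s$. For a
list $\Br=(r_1,\ldots,r_n)$ with sum $\sigma$ and a real number $t$, put
\[
H_{\Br}(t)=\sum_{i=1}^n\max(r_i-t,0),\qquad
G_{\Br}(t)=\sum_{i=1}^n\max(t-r_i,0).
\]
The function $H_{\Br}$ determines $\Br$, because its second difference at
an integer $s$ is the multiplicity of $s$. We have
$H_{\Br}(t)-G_{\Br}(t)=\sigma-nt$. Hence, in comparing lists of the same
length and sum, we may use $H$ and $G$ interchangeably.

We use two classical facts (\cite{Gale}, \cite{Ryser}). Let $\Br$ have
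entries in $\{0,\ldots,p\}$, let $\Bc$ be a vector of $p$ nonnegative
integers with the same sum, and let $B_{\Bc}(t)$ be the sum of the $p-t$
smallest entries of $\Bc$. The Gale-Ryser theorem states that a zero-one
matrix with row sums $\Br$ and column sums $\Bc$ exists if and only if
\begin{equation}
H_{\Br}(t)\leq B_{\Bc}(t),\qquad t=0,1,\ldots,p.
\label{eqn:GR}
\end{equation}
Ryser's interchange theorem states that any two such matrices are
connected by interchanges in $2\times2$ submatrices that preserve the row
and column sums.

The {\it weight list} of an element of ${\cal F}(n,\Bc)$ is the list of its
row sums. Let ${\cal L}(n,\Bc)$ be the set of these lists. It consists of
the $S$-lists of length $n$ and sum $\sum_jc_j$ that satisfy
(\ref{eqn:GR}).

\begin{lemma}
\label{lem:reduction}
\begin{enumerate}
\item Let $d\geq2$. Two elements of ${\cal F}(n,\Bc)$ are connected by
moves of degree at most $d$ if and only if their weight lists are joined
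by a path in ${\cal L}(n,\Bc)$ in which each step replaces at most $d$
entries.
\item Let $\Br,\Br'$ be $S$-lists of length $n$ and sum $\sigma$. For some
$\Bc$, the set ${\cal L}(n,\Bc)$ consists exactly of the $S$-lists $\Br''$
of length $n$ and sum $\sigma$ with
$H_{\Br''}\leq\max(H_{\Br},H_{\Br'})$ at all integers.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Bu,\Bu'$ be lists with entries in $\{0,\ldots,p\}$ and with equal
lengths and sums. On the integers, $\max(H_{\Bu},H_{\Bu'})$ is convex and
integer-valued. It equals $H_{\Bu}$ for $t\leq0$ and vanishes for
$t\geq p$. Its second differences are therefore the multiplicities of a
list $\Bu\vee\Bu'$, with entries in $\{0,\ldots,p\}$ and with the same
length and sum, such that $H_{\Bu\vee\Bu'}=\max(H_{\Bu},H_{\Bu'})$ on the
integers.

For part 2, take the matrix with row sums $\Br\vee\Br'$ whose ones are
pushed to the left. Its column sums $\Bc$ satisfy
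$B_{\Bc}=H_{\Br\vee\Br'}$.

In part 1, necessity is clear. For sufficiency, elements with the same
weight list are connected by moves of degree $2$, by the interchange
theorem. So it is enough to realize a single step from $(\Bu,\Bz)$ to
$(\Bu',\Bz)$ in ${\cal L}(n,\Bc)$, where $\Bu$ and $\Bu'$ have length at
most $d$. The list $(\Bu\vee\Bu',\Bz)$ satisfies (\ref{eqn:GR}), so it is
the list of row sums of a matrix with column sums $\Bc$. Let $\Bc^*$ be the
column sums of the rows that correspond to $\Bu\vee\Bu'$. At
$t=0,\ldots,p$, both $H_{\Bu}$ and $H_{\Bu'}$ are at most
$H_{\Bu\vee\Bu'}\leq B_{\Bc^*}$. Hence these rows can be replaced by rows
with sums $\Bu$, and also by rows with sums $\Bu'$, without changing
$\Bc^*$. The two resulting matrices lie in ${\cal F}(n,\Bc)$ and differ in
at most $d$ rows.
\end{proof}

By Lemma \ref{lem:reduction}, $\mu(S)\leq d$ holds if and only if any two
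$S$-lists $\Br,\Br'$ of equal length and sum are joined by a path of
$S$-lists $\Br''$ of that length and sum, such that each step replaces at
most $d$ entries and
\begin{equation}
H_{\Br''}(t)\leq\max(H_{\Br}(t),H_{\Br'}(t))
\label{eqn:ceiling}
\end{equation}
for all integers $t$. In particular, $\mu(S)$ does not depend on $p$ and is
unchanged when $S$ is translated. From now on, we allow $S$ to be any
finite nonempty set of integers. Without condition (\ref{eqn:ceiling}), we
would have the problem of generating the ideal of the monomial curve.

\subsection{Main result}
For $|S|\geq2$, let $\delta$ be the greatest common divisor of the
differences of elements of $S$, and put
\[
h(S)=\frac{\max S-\min S}{\delta}+1-|S| .
\]
For $|S|=1$, put $h(S)=0$. Thus $h(S)$ counts the terms missing from $S$ in
the shortest arithmetic progression that contains it.

\begin{theorem}
\label{thm:upper}
For every $S$, the main effect model of $D_S$ has a Markov basis
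consisting of moves of degree at most $\lfloor 3h(S)/2\rfloor+2$.
\end{theorem}

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
\item $\mu(S)=2$ if and only if $S$ is an arithmetic progression.
\item For every $k\geq2$, there is a set $S$ of five weights with
$h(S)=4k-1$ and $\mu(S)\geq6k-5=\lfloor3h(S)/2\rfloor-3$.
\item For every $k\geq4$ and $p=24k^2-40k-6$, there is a set
$S\subset\{0,\ldots,p\}$ of six weights with $\mu(S)\geq 3p/2-28k-1$.
\end{enumerate}
\end{theorem}

We first set up notation for the proof of Theorem \ref{thm:upper}. Suppose
that $\delta=1$, and that $0$ and $g>0$ are consecutive elements of $S$. A
{\it hole} is an integer between $\min S$ and $\max S$ that is not in $S$.
If there are $h_-$ holes below $0$ and $h_+$ holes above $g$, then
\begin{equation}
h=h(S)=h_-+(g-1)+h_+ .
\label{eqn:holes}
\end{equation}
An entry of a list is {\it outer} if it lies outside $[0,g]$.

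An $S$-list $\Br$ is {\it reduced} if no other $S$-list $\Br''$ of the same
length and sum shares an entry with $\Br$ and satisfies
$H_{\Br''}\leq H_{\Br}$ on $\mathbb{R}$. This notion is preserved by the
reflection $t\mapsto g-t$, which exchanges $H$ with $G$ and $h_+$ with
$h_-$.

A {\it contraction} of $\Br$ replaces each $r_i$ by an element of $S$ in
the smallest interval containing $r_i$, $0$ and $g$, in such a way that the
sum is preserved. A contraction does not increase $H(t)$ for $t\geq g$ or
$G(t)$ for $t\leq0$, as one sees term by term. Since $H$ is affine on
$[0,g]$, it does not increase $H$ anywhere. If it changes an outer entry,
the total distance of the entries from $[0,g]$ drops, so the list changes.
We conclude the following.
\begin{itemize}
\item[$(*)$] A reduced list has no contraction that changes an outer entry
and leaves some entry fixed.
\end{itemize}

The next lemma adapts the pigeonhole argument that is used to bound
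primitive partition identities (\cite{Lambert}, \cite{DGS}). Here the
pigeonholes are the holes of $S$.

\begin{lemma}
\label{lem:pigeon}
Let $\Br$ be reduced, and let $I,J$ be disjoint nonempty sets of indices
such that all the entries in $I$ or all the entries in $J$ are outer.
Assign to each $i\in I\cup J$ a target $w_i\in\{0,g\}$, except that one
index of $J$ may have an integer target strictly between $0$ and $g$.
Suppose that $w_i-r_i$ is positive on one of $I,J$ and negative on the
other, and that
\begin{equation}
\sum_{i\in I}|w_i-r_i|\leq\sum_{j\in J}|w_j-r_j| .
\label{eqn:mass}
\end{equation}
Suppose also that either {\rm(a)} some index lies outside $I\cup J$, or
{\rm(b)} there is an exceptional target and equality holds in
{\rm(\ref{eqn:mass})}. Then the closed intervals between $r_j$ and $w_j$,
$j\in J$, together contain at least $|I|$ distinct holes.
\end{lemma}

\begin{proof}
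By reflection, we may assume that $w_j<r_j$ on $J$. Renumber the entries so
that $J=\{1,\ldots,q\}$, with the exceptional index last if there is one.
Order $I$ arbitrarily, and let $A_k$ be the sum of $w_i-r_i$ over its first
$k$ elements, $1\leq k\leq|I|$. By (\ref{eqn:mass}), there are a unique
$l=l(k)\in J$ and a unique integer $x_k$ such that
\[
A_k=\sum_{j<l}(r_j-w_j)+(r_l-x_k),\qquad w_l\leq x_k<r_l .
\]
We show that the $x_k$ are distinct holes.

Suppose that $x_k\in S$. Replace the first $k$ entries of $I$ and the first
$l-1$ entries of $J$ by their targets, and replace $r_l$ by $x_k$. This is
a contraction. It changes entries in both $I$ and $J$, and hence an outer
entry. By $(*)$ it fixes no entry, so $k=|I|$ and (a) fails. Then (b)
holds, and $x_k$ is the exceptional target, which is not in $S$. Thus every
$x_k$ is a hole.

Suppose that $x_k=x_{k'}$ with $k<k'$. Then $l(k)<l(k')$ and
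\[
A_{k'}-A_k=\sum_{l(k)<j\leq l(k')}(r_j-w_{j-1}).
\]
Replace the entries of $I$ in positions $k+1,\ldots,k'$ by their targets,
and replace $r_j$ by $w_{j-1}\in\{0,g\}$ for $l(k)<j\leq l(k')$. This is a
contraction. It increases entries in $I$, so it also changes an entry in
$J$. It fixes the first entry of $I$, contrary to $(*)$.
\end{proof}

A sequence of integers is {\it zero-sum free} modulo $g$ if no nonempty
subsequence has sum divisible by $g$. Such a sequence has at most $g-1$
terms, since its partial sums are distinct and nonzero modulo $g$.

\begin{lemma}
\label{lem:excess}
Let $\Br$ be reduced and have at least $h_++2$ entries equal to $0$. Then
the numbers $r_i-g$ with $r_i>g$ have sum less than $g(h_++1)$ and are
zero-sum free modulo $g$.
\end{lemma}

\begin{proof}
Suppose that the sum is at least $g(h_++1)$. Let $I$ index $h_++1$ zeros,
let $J$ index the entries above $g$, and let every target be $g$. By
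Lemma \ref{lem:pigeon}(a), there are $h_++1$ holes above $g$, which is
false.

Next, suppose that a nonempty subsequence has sum $jg$. Then $j\leq h_+$.
Lowering the corresponding entries to $g$ and raising $j$ zeros to $g$ is a
contraction forbidden by $(*)$.
\end{proof}

We also need the theorem of Bovey, Erd\H{o}s and Niven (\cite{BEN}), in the
following form.

\begin{lemma}[\cite{BEN}]
\label{lem:BEN}
If a sequence of $N>g/2$ integers is zero-sum free modulo $g$, then at
least $2N-g+1$ of its terms lie in one residue class modulo $g$.
\end{lemma}

Our last lemma will allow us to mix two lists.

\begin{lemma}
\label{lem:triangle}
Let $m,m',u,u'$ be positive integers with $m+m'>g$ and $mu+m'u'\leq mm'$,
and suppose that $\gcd(u,u')$ is coprime to $g$. For every integer
$\sigma$, there are integers $k,k'\geq0$ such that
\[
ku-k'u'\equiv\sigma\pmod g,\qquad \frac{k}{m}+\frac{k'}{m'}<1 .
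\]
\end{lemma}

\begin{proof}
Since $\gcd(u,u')$ is invertible modulo $g$, we may divide by it and assume
that $u$ and $u'$ are coprime. Choose an integer $e\equiv\sigma\pmod g$
with $-m'<e<m$. By symmetry, assume that $e\geq0$. Choose
$k'\in\{0,\ldots,u-1\}$ so that $k=(e+k'u')/u$ is an integer. Then
\[
\frac{k}{m}+\frac{k'}{m'}
=\frac{e}{um}+\frac{k'}{u}\left(\frac{u'}{m}+\frac{u}{m'}\right)
<\frac1u+\frac{u-1}{u}=1 .\qedhere
\]
\end{proof}

The plan of the proof is as follows. If two long reduced lists have no
common entry, then one contains many copies of $0$ and the other many
copies of $g$. This forces each of them to contain a long zero-sum free
sequence, and hence many congruent entries. From these entries we build a
third list that contains both $0$ and $g$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The case $|S|=1$ is immediate from Lemma \ref{lem:reduction}, so let
$|S|\geq2$. Put $h=h(S)$, $f=\lfloor h/2\rfloor$ and $d=h+f+2$. Call two
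$S$-lists $\Br,\Br'$ of length $n$ and sum $\sigma$ {\it linked} if they are
joined by a path of such lists in which each step replaces at most $d$
entries and (\ref{eqn:ceiling}) holds for all {\it real} $t$. It suffices
to show that every pair is linked. This statement is invariant under
translating and rescaling $S$, so we assume that $\delta=1$.

We use induction on $n$. For $n\leq d$, one step suffices. Let $n>d$. Two
lists with a common entry are linked: delete that entry, apply the
induction hypothesis, and put the entry back. If $\Br$ is not reduced, it
is therefore linked to a different list whose function $H$ is nowhere
larger. After finitely many such replacements we reach a reduced list, and
the same holds for $\Br'$. Hence we may assume that $\Br$ and $\Br'$ are
reduced and have no common entry.

Translate $S$ so that $0\leq\sigma/n\leq g$, where $0$ and $g$ are
consecutive elements of $S$.

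\medskip
\noindent{\it Step 1. Each list has many entries in $\{0,g\}$.}
Let $\Bw$ be the list of length $n$ and sum $\sigma$ with entries in
$[0,g]$, at most one of which is different from $0$ and $g$. Arrange $\Br$
and $\Bw$ in nondecreasing order, and put
\[
U=\{i\ |\ r_i<w_i\},\qquad V=\{j\ |\ r_j>w_j\}.
\]
These sets are both empty or both nonempty, and $|w_i-r_i|$ has the same
sum over each. For $i\in U$ and $j\in V$, we have $r_i\leq0$ and
$r_j\geq g$, so $i<j$ and $w_i\leq w_j$. Since $w_i$ and $w_j$ cannot both
lie strictly between $0$ and $g$, two things follow. First, $[r_i,w_i]$ and
$[w_j,r_j]$ have no hole in common. Second, we cannot have both $r_i=0$ and
$r_j=g$. Thus all the entries in $U$ or all the entries in $V$ are outer.

Let $h_U$ and $h_V$ be the numbers of holes covered by the intervals of $U$
and of $V$, so that $h_U+h_V\leq h$.

Suppose that $\Bw$ has entries only in $\{0,g\}$. Apply
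Lemma \ref{lem:pigeon}(a) with $J=V$ and with $I$ equal to $U$ minus one
index. This gives $|U|-1\leq h_V$, an inequality that is trivial if
$|U|\leq1$. Likewise $|V|-1\leq h_U$. Hence $|U|+|V|\leq h+2<n$, so the
contraction from $\Br$ to $\Bw$ fixes an entry. As $\Br$ is reduced,
$\Br=\Bw$. Similarly $\Br'=\Bw$, although $\Br$ and $\Br'$ have no common
entry. We therefore have
\[
\Bw=(0^{[a]},x,g^{[b]}),\qquad 0<x<g,\qquad a+b=n-1,\qquad \sigma=bg+x .
\]
Since $x\notin S$, its index belongs to $U$ or $V$. We treat the case of
$V$; the other case is symmetric. Lemma \ref{lem:pigeon}(b) with $I=U$ and
$J=V$ gives $|U|\leq h_V$. Lemma \ref{lem:pigeon}(a) with $J=U$, and with
$I$ equal to $V$ minus the index of $x$, gives $|V|-1\leq h_U$. So $\Br$
agrees with $\Bw$ in at least $n-h-1\geq f+2$ positions. The same is true
of $\Br'$.

The entries in these positions are $0$ or $g$, and $\Br,\Br'$ have no
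common entry. After exchanging $\Br$ and $\Br'$ if necessary, $\Br$ has at
least $f+2$ entries $0$ and no entry $g$, while $\Br'$ has at least $f+2$
entries $g$ and no entry $0$. Moreover, $a,b\geq f+2$.

\medskip
\noindent{\it Step 2. Each list contains a long zero-sum free sequence.}
Let $X$ be the sequence of the numbers $r_i-g$ with $r_i>g$, and let $X'$
be the sequence of the numbers $-r_i'$ with $r_i'<0$. Write $|X|,|X'|$ for
their lengths and $E,E'$ for their sums. We claim that both are zero-sum
free modulo $g$, and that
\begin{align}
E&<g(h_++1), & b-h_+&\leq|X|\leq g-1, \label{eqn:X}\\
E'&<g(h_-+1), & a-h_-&\leq|X'|\leq g-1. \label{eqn:Xprime}
\end{align}
The claim is symmetric under reflecting and exchanging $\Br$ with $\Br'$,
so we may assume that $h_+\leq h_-$. Then $h_+\leq f$, and
Lemma \ref{lem:excess} applies to $\Br$. Every positive entry of $\Br$
exceeds $g$, so
\[
bg<\sigma\leq g|X|+E<g(|X|+h_++1).
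\]
This proves (\ref{eqn:X}). By (\ref{eqn:holes}), we now have
$f+2\leq b\leq g-1+h_+=h-h_-$, whence $h_-\leq f$. Therefore
Lemma \ref{lem:excess} also applies to the reflection of $\Br'$. That list
has sum $ng-\sigma>ag$, and (\ref{eqn:Xprime}) follows in the same way.

\medskip
\noindent{\it Step 3. Many terms are congruent.}
Put
\[
m=2(b-h_+)-g+1,\qquad m'=2(a-h_-)-g+1 .
\]
By (\ref{eqn:X}) and (\ref{eqn:Xprime}),
\begin{equation}
m\leq b-h_+\leq g-1,\qquad m'\leq a-h_-\leq g-1 .
\label{eqn:m-upper}
\end{equation}
Since $n>d$,
\begin{equation}
m+m'=2(n-1-h)\geq2f+4\geq h+3=g+h_++h_-+2 .
\label{eqn:m-lower}
\end{equation}
It follows that $m,m'\geq3$, so $b-h_+$ and $a-h_-$ exceed $g/2$. Apply
Lemma \ref{lem:BEN} to $b-h_+$ terms of $X$. We obtain $m$ terms that are
congruent modulo $g$; let $u$ be the least of them. In the same way, let
$u'$ be the least of $m'$ congruent terms of $X'$. Note that $g+u$ and
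$-u'$ belong to $S$. By (\ref{eqn:X})--(\ref{eqn:m-lower}),
\[
mu+m'u'\leq E+E'<g(h_++h_-+2)\leq g(m+m'-g)\leq mm',
\]
where the last inequality is $(g-m)(g-m')\geq0$.

As $X$ and $X'$ are zero-sum free, the additive orders of $u$ and $u'$
modulo $g$ exceed $m$ and $m'$, respectively. One of $m,m'$ exceeds $g/2$,
so one of $u,u'$ is coprime to $g$. All the hypotheses of
Lemma \ref{lem:triangle} now hold. Let $k,k'$ be the integers that it gives
for $\sigma$.

\medskip
\noindent{\it Step 4. A third list.}
Define the integers
\[
j=\frac{\sigma-k(g+u)+k'u'}{g},\qquad
j'=\frac{ng-\sigma-k'(g+u')+ku}{g}.
\]
Since $k\leq m-1\leq b-h_+-1$ and $ku\leq E$, we have
\[
\sigma-k(g+u)>(b-k)g-E\geq g(h_++1)-E>0 .
\]
Hence $j>0$, and symmetrically $j'>0$. The $S$-list
\[
\Br''=\bigl((-u')^{[k']},\ 0^{[j']},\ g^{[j]},\ (g+u)^{[k]}\bigr)
\]
has length $n$ and sum $\sigma$. Put $\lambda=k/m$, so that
$k'/m'<1-\lambda$. The list $\Br$ has $m$ entries that are at least $g+u$,
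so $H_{\Br''}(t)\leq\lambda H_{\Br}(t)$ for $t\geq g$. The list $\Br'$ has
$m'$ entries that are at most $-u'$, so
$G_{\Br''}(t)\leq(1-\lambda)G_{\Br'}(t)$ for $t\leq0$. As $H$ and $G$ are
nonnegative and $H-G$ is the same for all three lists, we obtain
\[
H_{\Br''}(t)\leq\lambda H_{\Br}(t)+(1-\lambda)H_{\Br'}(t)
\]
for $t\leq0$ and for $t\geq g$. Both sides are affine on $[0,g]$, so the
inequality holds there too. Thus $\Br''$ satisfies (\ref{eqn:ceiling}) on
$\mathbb{R}$.

Finally, $\Br''$ shares the entry $0$ with $\Br$ and the entry $g$ with
$\Br'$, so it is linked to both. Joining the two paths shows that $\Br$ and
$\Br'$ are linked.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Br,\Br'$ be $S$-lists of length $n$ with equal sums and no common
entry. Suppose that they are the only $S$-lists of this length and sum that
satisfy (\ref{eqn:ceiling}) at all integers. Then $\mu(S)\geq n$ by
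Lemma \ref{lem:reduction}. We exhibit such a pair for each part.

\medskip
\noindent{\it Part 1.}
If $S$ is an arithmetic progression, Theorem \ref{thm:upper} gives
$\mu(S)=2$. Otherwise, $S$ has three consecutive elements
$s-\alpha e,\ s,\ s+\beta e$, where $\alpha\neq\beta$ are coprime positive
integers. Take
\begin{equation}
\Br=\bigl((s-\alpha e)^{[\beta]},(s+\beta e)^{[\alpha]}\bigr),\qquad
\Br'=\bigl(s^{[\alpha+\beta]}\bigr).
\label{eqn:triple}
\end{equation}
Condition (\ref{eqn:ceiling}) at $t=s-\alpha e$ and $t=s+\beta e$ confines
the entries of $\Br''$ to these three elements. The multiplicities of the
two extreme ones are then a multiple of $(\beta,\alpha)$, so $\Br''$ is
$\Br$ or $\Br'$. Hence $\mu(S)\geq\alpha+\beta\geq3$.

\medskip
\noindent{\it Part 2.}
Put $g=2k+1$ and $S_0=\{-k,\ 0,\ g,\ 3k+2,\ 3k+3\}$, so that $h(S_0)=4k-1$.
The lists
\[
\Br=\bigl(0^{[4k-5]},(3k+2)^{[2k]}\bigr),\qquad
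\Br'=\bigl((-k)^{[2k-3]},g^{[4k-3]},3k+3\bigr)
\]
have length $6k-5$ and sum $6k^2+4k$. Let $\Br''$ be an $S_0$-list of this
length and sum, with multiplicities $y_1,\ldots,y_5$ in increasing order of
the entries. Suppose that it satisfies (\ref{eqn:ceiling}) at all multiples
of $1/N$, where $N=(2k-1)(2k-2)$.

The points $t=0$, $g$ and $3k+2$ give $y_1\leq2k-3$, $y_4\leq2k$ and
$y_5\leq1$. Reducing twice the sum modulo $g$ gives
$y_1+y_4+3y_5\equiv2k$. The left side lies between $0$ and $4k$, so
\[
y_1+y_4+3y_5=2k .
\]
Suppose that $y_5=1$, and put $\varepsilon=1/(2k-1)$. At
$t=3k+2-\varepsilon$, both $H_{\Br}$ and $H_{\Br'}$ equal $1+\varepsilon$,
while $H_{\Br''}=1+\varepsilon+y_4\varepsilon$. Thus $y_4=0$ and
$y_1=2k-3$. The length and sum determine $y_2$ and $y_3$, so $\Br''=\Br'$.

Suppose that $y_5=0$. Then $y_4=2k-y_1$, $y_3=2y_1$ and $y_2=4k-5-2y_1$.
Hence $G_{\Br''}(t)=G_{\Br}(t)+y_1(k-t)$ on $[0,g]$. At
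$t=k(2k-3)/(2k-2)<k$, we have $G_{\Br}(t)=G_{\Br'}(t)$. Thus $y_1=0$ and
$\Br''=\Br$.

Multiplying all entries by $N$ turns the points used above into integers
and does not change $h$. So $S=N(S_0+k)$ has the required properties.

\medskip
\noindent{\it Part 3.}
The dilation in part 2 makes $p$ much larger than $h$, so we need a pair
for which integer points suffice. Put
\[
\alpha=6k+1,\qquad \beta=(k-2)\alpha-4k,\qquad \gamma=\alpha+\beta,\qquad
g=\beta+\gamma .
\]
For $k\geq4$ we have $\beta\geq\alpha$. Also
$\gcd(\gamma,g)=\gcd(\alpha,\beta)=\gcd(6k+1,4k)=1$. Let $S$ consist of
\[
s_1=-\beta,\quad s_2=0,\quad s_3=g,\quad s_4=g+\gamma,\quad
s_5=s_4+\alpha,\quad s_6=s_4+8k .
\]
Then $s_6-s_1=2g+8k=24k^2-40k-6=p$. Take
\[
\Br=\bigl(s_2^{[4\beta-2]},s_4^{[2\beta+2k+3]},s_6\bigr),\qquad
\Br'=\bigl(s_1^{[2\beta-2]},s_3^{[4\beta+4]},s_5^{[2k]}\bigr).
\]
Both have length $n=6\beta+2k+2=3p/2-28k-1$.

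We have $s_1=\gamma-g$, $s_5=3\gamma$ and $s_6=(4k-5)\gamma-(2k-3)g$. Hence
an $S$-list of length $n$ with multiplicities $y_1,\ldots,y_6$ has sum
$ng+\gamma A-gB$, where
\[
A=y_1+y_4+3y_5+(4k-5)y_6,\qquad B=2y_1+y_2+y_5+(2k-2)y_6 .
\]
For both $\Br$ and $\Br'$, we find $A=2\beta+6k-2=g-3$ and
$B=4\beta+2k-4$. In particular, their sums agree. For any $S$-list $\Br''$
of the same length and sum, coprimality and $A\geq0$ give
\[
A=g-3+jg,\qquad B=4\beta+2k-4+j\gamma
\]
with an integer $j\geq0$.

Suppose that $\Br''$ satisfies (\ref{eqn:ceiling}) at $t=s_5-1$, $s_4-1$
and $\beta-1$. Using $H$ at the first two points and $G$ at the third, we
obtain
\begin{align}
y_5+2ky_6&\leq2k, \label{eqn:c1}\\
y_4+(\alpha+1)y_5+(8k+1)y_6&\leq2k(\alpha+1), \label{eqn:c2}\\
(2\beta-1)y_1+(\beta-1)y_2&\leq(\beta-1)(4\beta-2). \label{eqn:c3}
\end{align}
Here $\Br'$ gives equality in all three. The list $\Br$ gives equality in
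(\ref{eqn:c1}) and (\ref{eqn:c3}), and falls short by $24k$ in
(\ref{eqn:c2}). Eliminating $y_2$ by means of $B$ turns (\ref{eqn:c3}) into
\begin{equation}
y_1\leq(\beta-1)\bigl(2-2k+y_5+(2k-2)y_6-j\gamma\bigr).
\label{eqn:c4}
\end{equation}
By (\ref{eqn:c1}), the last factor is at most $2-j\gamma$, so $j=0$.

If $y_6>0$, then (\ref{eqn:c1}) and (\ref{eqn:c4}) give $y_6=1$ and
$y_5=y_1=0$. The values of $A$, $B$ and $n$ then force $\Br''=\Br$.

If $y_6=0$, write $y_5=2k-i$ with $i\geq0$. By the value of $A$ and by
(\ref{eqn:c4}),
\[
y_4=2\beta-2+3i-y_1\geq i(\beta+2).
\]
On the other hand, (\ref{eqn:c2}) gives $y_4\leq i(\alpha+1)$. As
$\beta\geq\alpha$, we get $i=0$ and $y_4=0$, which forces $\Br''=\Br'$. So
$S+\beta\subset\{0,\ldots,p\}$ has Markov degree at least $n$.
\end{proof}

\subsection{Structure of the minimal Markov basis}
The two theorems determine the growth of the degree with the number of
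factors.

\begin{corollary}
\label{cor:p}
Every permutation-invariant design with $p\geq2$ factors has Markov degree
at most $3p/2-1$. The largest Markov degree of such a design is
$3p/2-O(\sqrt p)$.
\end{corollary}

\begin{proof}
If $|S|\leq2$, then $h(S)=0$, and otherwise $h(S)\leq p-2$. So the upper
bound follows from Theorem \ref{thm:upper}. For the lower bound, apply
part 3 of Theorem \ref{thm:lower} with the largest $k$ such that
$24k^2-40k-6\leq p$, and recall that $\mu(S)$ does not depend on the number
of factors.
\end{proof}

A Markov basis is {\it minimal} if none of its moves can be omitted. By
\cite{TA}, the minimal Markov bases are obtained as follows. Divide each
fiber of total $n$ into its connected components under the moves of degree
less than $n$, and choose moves that join these components in a tree. For
$D_S$, the components can be read from the weight lists.

\begin{proposition}
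\label{prop:minimal}
A minimal Markov basis for the main effect model of $D_S$ consists of the
following moves.
\begin{enumerate}
\item For each nonempty fiber of total $2$, square-free moves forming a
spanning tree of the fiber. If $\Bc\in\{0,1,2\}^p$ has $i$ entries $2$ and
$j\geq1$ entries $1$, then
\[
|{\cal F}(2,\Bc)|=\frac12\sum_{l:\ i+l\in S,\ i+j-l\in S}\binom jl .
\]
\item For each nonempty fiber of total $n$ with
$3\leq n\leq\lfloor3h(S)/2\rfloor+2$, a set of $\kappa(n,\Bc)-1$ moves of
degree $n$. Here $\kappa(n,\Bc)$ is the number of components of the graph
on ${\cal L}(n,\Bc)$ in which lists with a common entry are adjacent, and
the moves join these components in a tree.
\end{enumerate}
\end{proposition}

\begin{proof}
There are no moves of degree $1$, so every element of a fiber of total $2$
is a component by itself. Such an element is an unordered division of the
$j$ columns of sum $1$ between two rows. This gives the formula. The two
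rows are distinct when $j\geq1$, so the moves are square-free. For
$n\geq3$, apply part 1 of Lemma \ref{lem:reduction} with $d=n-1$. By
Theorem \ref{thm:upper}, larger totals contribute no moves.
\end{proof}

For the half fraction, the formula gives fibers with $2^{j-2}$ elements for
even $j$. A minimal Markov basis therefore has
\[
\sum_{j\geq4,\ j\ {\rm even}}\binom pj2^{p-j}(2^{j-2}-1)
\]
moves. For $p=4,\ldots,8$, these are the numbers $3$, $30$, $195$, $1050$
and $5103$ found in \cite{Aoki}.

\subsection{Examples}

\begin{example}[Three weights]
Let $S=\{s-\alpha e,s,s+\beta e\}$ with $\alpha,\beta$ coprime. The
$S$-lists of a given length and sum form a chain. Each is obtained from the
preceding one by replacing the sublist $\Br$ of (\ref{eqn:triple}) by
$\Br'$, and this does not increase $H$. Hence $\mu(S)=\alpha+\beta$. For the
Rechtschaffner design with $p\geq4$ factors, the Markov degree is thus $p-1$
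for even $p$ and $(p-1)/2$ for odd $p$. For $p=5$, this design is the
$2^{5-1}_{\rm V}$ design.
\end{example}

\begin{example}[A half fraction with two added runs]
Let $p=2k$ with $k$ even. Take the half fraction of the runs of odd weight,
and add the run with all factors low and the run with all factors high.
Thus $S=\{0,1,3,5,\ldots,p-1,p\}$. Consider
\[
\Br=\bigl(0,(k+1)^{[k]}\bigr),\qquad \Br'=\bigl((k-1)^{[k]},2k\bigr).
\]
For an $S$-list $\Br''$ of the same length and sum, the $k+1$ numbers
$r_i''-k$ add up to $0$. Each is odd or equal to $\pm k$, so one of them is
$\pm k$. Condition (\ref{eqn:ceiling}) at $t=k$ says that their absolute
values add up to at most $2k$. The others are therefore all $\mp1$, and
$\Br''$ is $\Br$ or $\Br'$.

Hence the two added runs raise the Markov degree from $2$ to at least
$p/2+1$. Consecutive elements of $S$ differ by at most $2$, so L'vovsky's
bound for the curve is $4$. No bound in terms of the largest difference can
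hold for $D_S$.
\end{example}

\begin{example}[Degree larger than the number of factors]
For $k=5$, part 3 of Theorem \ref{thm:lower} gives $p=394$ and
$S=\{0,73,250,354,385,394\}$. Every Markov basis contains a move of degree
$450$ between two matrices with weight lists
\[
\bigl(73^{[290]},354^{[159]},394\bigr)\quad\mbox{and}\quad
\bigl(0^{[144]},250^{[296]},385^{[10]}\bigr).
\]
Here $h(S)+2=391$.
\end{example}

\section{Discussion}
\label{sec:discussion}
Among permutation-invariant designs, the half fraction owes its Markov
basis of degree $2$ to the equal spacing of its weights. Regularity is not
needed: the runs whose weight is divisible by $3$, for instance, have the
same property. For arbitrary weights, symmetry alone keeps the degree below
$3p/2$, although the number of runs may be exponential in $p$.

Theorem \ref{thm:upper} also applies to qualitative factors with more than
two levels. Divide the levels of each factor into two classes, and take all
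runs in which the number of factors at a level of the second class lies in
$S$. Recording only the classes gives a matrix for $D_S$. A move for $D_S$
lifts by permuting, in each column, the entries of the rows involved. Two
matrices with the same margins and the same classes differ by
transpositions within columns, which are moves of degree at most $2$. So
the same bound holds.

Some questions remain. We have not found the exact maximum of the Markov
degree. Theorem \ref{thm:upper} and part 2 of Theorem \ref{thm:lower} differ
by $5$, and we do not know whether the term of order $\sqrt p$ in
Corollary \ref{cor:p} is necessary. Our results concern connectivity, and
they give no estimate of the mixing time of the chain. Finally, balanced
designs are often used with two-factor interactions. Treating those models
would require a substitute for the Gale-Ryser theorem in
Lemma \ref{lem:reduction}.

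\end{document}
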